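# On Projecting Mixtures of Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the cluster structure of a heavy-tailed mixture can survive a linear map from $d$ to $m$ dimensions, when the map is chosen with full knowledge of the mixture. For two translates of any product distribution with symmetric unimodal coordinates, we determine the largest Hellinger distance that such a map can retain, up to a universal constant factor. A map that forms weighted sums of disjoint groups of coordinates is always optimal up to this factor.

For identically distributed coordinates with finite Fisher information, median radius $R$ and tail index $\gamma<2$, it follows that the worst-case separation needed to beat random guessing by a small fixed margin is $\Theta\big(R\,(d/m)^{\min(1/2,\;1/\gamma-1/2)}\big)$. For Gaussian scale mixtures with finite expected inverse variance, including the Cauchy, Student and symmetric stable laws, the lower bound also holds when the $m$ linear measurements are chosen adaptively for each point. An example shows that this extension fails for general symmetric unimodal coordinates.

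## 1. Introduction

Many algorithms for learning mixtures begin by reducing the dimension. Dasgupta [6] projects onto a random subspace, and spectral algorithms [16, 1] project onto an approximation to the span of the $k$ centers. When the components have bounded variance, the latter step is harmless: it keeps the centers apart, and the noise in each direction remains small.

Dasgupta, Hopcroft, Kleinberg and Sandler [5] showed that classification does not require finite variance. They considered the class $\mathcal F_0$ of product distributions whose coordinate densities are symmetric and non-increasing away from the center; we call such densities *symmetric unimodal*. Suppose that each coordinate has at least half of its mass within $R$ of its center. Then a separation of order $R\sqrt{k/\varepsilon}$ suffices for error $\varepsilon$, provided that every difference $\boldsymbol\mu$ of two centers has *slope ratio* $\|\boldsymbol\mu\|_2/\|\boldsymbol\mu\|_\infty$ of order at least $\sqrt{k/\varepsilon}$.

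Their algorithm works in all $d$ dimensions. They show that one particular linear rule, the nearest center in $L_2$, fails for Cauchy noise. They also remark, without a proof or a quantitative statement, that orthogonal projections are of little help when variances are infinite, and they ask for a suitable projection. Chaudhuri and Rao [3] later obtained a polynomial-time algorithm by applying a nonlinear embedding before the spectral step. More recently, Fourier methods have been used for some heavy-tailed families [11].

**The Present Work: The Best Linear Projection.** The failure of one linear rule does not tell us what linear maps can do in general. With $m$ measurements and an arbitrary classifier behind them, one might locate the outlying coordinates and cancel them, as in compressed sensing. Indeed, vectors with independent infinite-variance coordinates are standard examples of compressible signals [9]. We therefore ask three questions.

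- For a given mixture, what is the best linear map to $m$ dimensions?
- How much additional separation does the map cost?
- Does it help to choose each measurement after seeing the previous ones?

Our lower bounds allow the map to depend on the true mixture. They thus apply to every projection learned from an independent sample of any size, and to every neural network whose first layer has $m$ units.

**Notation.** Vectors are written in bold, and $1\le m\le d$. Throughout, $\mathbf X=(X_1,\dots,X_d)$ has independent coordinates with symmetric unimodal densities $f_i$ centered at $0$. The *median radius* $R_i$ is defined by $\Pr[|X_i|\le R_i]=1/2$. Except in Theorem 4.4, the mixture has the two components $\mathbf X$ and $\mathbf X+\boldsymbol\mu$, with equal weights. We write $f^u(x)=f(x-u)$.

For non-negative numbers $c_i$, let $\operatorname{top}_m(c_i)$ be the sum of the $m$ largest. Note that

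$$\sum_i c_ip_i\le \operatorname{top}_m(c_i)\qquad\text{whenever } 0\le p_i\le 1 \text{ and } \sum_i p_i\le m. \tag{1}$$

The Hellinger distance is given by $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$, and we apply it to random variables through their laws. We use the following standard facts. The distance $H$ is a metric, and it does not increase when the same map is applied to both arguments. Its square is jointly convex. The quantity $1-H^2$ is multiplicative over independent coordinates, so $H^2$ is subadditive. Finally, the Bayes error of a two-component mixture with equal weights is $(1-\mathrm{TV})/2$, where the total variation distance satisfies $H^2\le\mathrm{TV}\le\sqrt2H$. The quantity we study is

$$\mathcal H_m=\sup_{A\in\mathbb R^{m\times d}}H^2\big(A\mathbf X,\;A(\mathbf X+\boldsymbol\mu)\big).$$

**Retained Separation.** Our answer is expressed through truncated variances. For $t>0$ let

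$$V_i(t)=\mathbf E\min(X_i^2,t^2),\qquad \rho_i(t)=V_i(t)/t^2 .$$

The function $V_i$ is non-decreasing, $\rho_i$ is non-increasing, and $\Pr[|X_i|>t]\le\rho_i(t)\le1$. In particular, $\rho_i(t)\ge1/2$ for $t\le R_i$. One should think of $\rho_i(t)$ as the number of dimensions that it costs to treat coordinate $i$ as though it were clipped at level $t$.

**Definition 1** *Let $h_i=H^2(X_i,X_i+\mu_i)$ and $T_m=\operatorname{top}_m(h_i)$. Let*

$$W_m=\sup\Big\{\sum_{i\in S}\frac{\mu_i^2}{V_i(t_i)}\;:\;S\subseteq\{1,\dots,d\},\;\; t_i\ge R_i,\;\;\sum_{i\in S}\rho_i(t_i)\le m\Big\}.$$

Taking $t_i=R_i$ on $m$ coordinates shows that

$$W_m\ge\operatorname{top}_m(\mu_i^2/R_i^2). \tag{2}$$

For standard Cauchy coordinates this is tight. There $R_i=1$ and $V_i(t)\ge t/2$ for $t\ge1$, so $1/V_i(t)\le4\rho_i(t)$, and (1) gives $W_m\le4\operatorname{top}_m(\mu_i^2)$.

**Overview of Results.** Our main result, Theorem 3.5, is that

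$$\mathcal H_m=\Theta\big(\min(1,\;T_m+W_m)\big)$$

for every distribution in $\mathcal F_0$, every shift $\boldsymbol\mu$ and every $m$. The constants are universal. The coordinates may have different laws, and no smoothness or moment condition is needed. The bound is attained by a matrix with at most one nonzero entry in each column.

Theorem 3.9 gives the corresponding lower bound for adaptive measurements, when each coordinate is a Gaussian with a random variance whose inverse has finite mean.

Section 4 specializes to identically distributed coordinates with finite Fisher information. In that setting, a projection to $o(d)$ dimensions can handle all shifts of some dimension-independent length if and only if the variance is finite. For power laws we find the exact order of the separation required. For example, there are mixtures of $k$ Cauchy distributions, with slope ratios of order $\sqrt d$, for which $m$ measurements achieve error $\varepsilon\le1/10$ only at separation $\Omega\big(R\sqrt{(d/m)\log(k/\varepsilon)}\big)$. So for fixed $k$ and $\varepsilon$, the guarantee of [5] cannot be obtained after a linear reduction to $o(d)$ dimensions. A nonlinear step such as that of [3] is necessary.

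The lower bounds rest on the observation that a matrix $A$ cannot distinguish the shift $\boldsymbol\mu$ from any $\mathbf u$ with $A\mathbf u=A\boldsymbol\mu$. This also underlies Zamir's inequalities for Fisher information [17]. We write each coordinate as a mixture of distributions of different widths, reveal the widths, and choose $\mathbf u$ so that the shift falls mostly on the wide coordinates. This leads to a linear and a quadratic program with random costs, whose values we must bound for *every* constraint matrix.

The model for such bounds is the inequality of Dyer, Frieze and McDiarmid [8]. Lemma 3.2 is a variant of it, and is also related to the sampling lemma of Karger, Klein and Tarjan [12]. For the quadratic program we use rank-one updates, as in random matrix theory [15].

Related questions have been studied in other models. Lee, Mendel and Naor [13] show that linear dimension reduction in $L_p$ can incur distortion $(d/m)^{|1/p-1/2|}$. That bound concerns the preservation of norms, whereas we allow any classifier on the image. Cung, Girish and Telatar [4] study the optimality of keeping coordinates among linear sketches over $GF(2)$. Limits on adaptive measurements under Gaussian noise appear in [2]. We know of no earlier tight bound for linear projections of mixtures with infinite variance.

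## 2. Classification with bucket sums

We call a matrix with at most one nonzero entry per column a *bucket map*. In this section we construct bucket maps that achieve the bound of the main theorem. The construction is a weighted form of the grouping used in the median-of-means estimator [14].

We use two classical facts [7]. By Wintner's theorem, a convolution of non-negative symmetric unimodal functions is symmetric unimodal. By Khinchine's theorem, a variable with a symmetric unimodal density is uniform on $[-L,L]$ for a random $L>0$.

**Lemma 2.1** *Let $Y$ have a symmetric unimodal density centered at $0$. Then $H(Y,Y+u)$ is non-decreasing in $|u|$. If $\Pr[|Y|\le r]\ge p$, then*
$$H^2(Y,Y+u)\ge\frac{p^2}{2}\min\Big(1,\frac{u^2}{4r^2}\Big).$$

*Proof.* If $f$ is the density, then $1-H^2=(\sqrt f*\sqrt f)(u)$, and the first claim follows from Wintner's theorem. Thresholding at $u/2$ shows that $\mathrm{TV}\ge\Pr[|Y|\le|u|/2]$. The distribution function of $|Y|$ is concave, so this is at least $p\min(1,|u|/2r)$. Now use $H^2\ge\mathrm{TV}^2/2$. ■

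**Lemma 2.2** *There is a bucket map $A$ with $m$ rows such that $H^2(A\mathbf X,A(\mathbf X+\boldsymbol\mu))\ge2^{-18}\min(1,T_m+W_m)$.*

*Proof.* Keeping the $m$ coordinates with the largest $h_i$ gives $H^2\ge1-e^{-T_m}\ge\frac12\min(1,T_m)$.

For a second map, take a set $S$ and levels $t_i$ that attain at least $W_m/2$ in Definition 1. We may assume that $\mu_i\ne0$ on $S$. Scan $S$, and close the current bucket as soon as its total cost $\sum\rho_i(t_i)$ reaches $1$. This produces at most $m$ buckets, each of cost at most $2$. For a bucket $I$, put

$$Y_I=\sum_{i\in I}\frac{\mu_i}{V_i(t_i)}X_i,\qquad w_I=\sum_{i\in I}\frac{\mu_i^2}{V_i(t_i)} .$$

Shifting $\mathbf X$ by $\boldsymbol\mu$ shifts $Y_I$ by $w_I$.

The probabilities $p_i=\Pr[|X_i|>t_i]$ are at most $1/2$, and their sum over $I$ is at most $2$. Hence, with probability $\prod(1-p_i)\ge\prod4^{-p_i}\ge1/16$, we have $|X_i|\le t_i$ for all $i\in I$. Conditioned on this event, $Y_I$ has mean $0$ and variance at most $w_I$. Chebyshev's inequality then gives $\Pr[|Y_I|\le2\sqrt{w_I}]\ge1/32$.

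Since $Y_I$ is symmetric unimodal, Lemma 2.1 gives $H^2(Y_I,Y_I+w_I)\ge2^{-15}\min(1,w_I)$. The buckets are independent, so together they achieve

$$H^2\ge1-\exp\big(-2^{-15}\min(1,W_m/2)\big)\ge2^{-17}\min(1,W_m).$$

The better of the two maps satisfies the lemma. ■

We will also need to know how much can be gained by exceeding the budget in Definition 1.

**Lemma 2.3** *For any set $S$ and any levels $t_i\ge R_i$,*
$$\sum_{i\in S}\frac{\mu_i^2}{V_i(t_i)}\le\Big(1+\frac2m\sum_{i\in S}\rho_i(t_i)\Big)W_m .$$

*Proof.* Split $S$ into singletons, and repeatedly merge two groups whose costs are both at most $m/2$. At the end every group has cost at most $m$, and so contributes at most $W_m$. All groups but at most one have cost greater than $m/2$. ■

## 3. Lower bounds for arbitrary projections

### 3.1. Fixed measurements

The proof has three steps. We first show that each coordinate is, with probability $1/8$, drawn from a smooth bump whose random width reflects the tail of $f_i$. We then move the shift onto these smooth coordinates, leaving only a few others affected. Finally, among the smooth coordinates, we move it onto those with wide bumps.

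**Splitting a density.** For $\delta>0$ let $\phi_\delta$ be the density $\delta^{-1/2}\cos^2\big(\pi x/(2\sqrt\delta)\big)$ on $|x|\le\sqrt\delta$. The derivative of $\sqrt{\phi_\delta}$ has squared $L_2$ norm $\pi^2/(4\delta)$. Therefore

$$H^2(\phi_\delta,\phi_\delta^u)\le 2u^2/\delta. \tag{3}$$

**Lemma 3.1** *For each $i$ there are a random variable $D_i\ge R_i^2$ and a density $b_i$ such that*

1. $f_i=\frac18\mathbf E[\phi_{D_i}]+\frac78b_i$;
2. $\mathbf E\min(D_i,t^2)\ge V_i(t)$ *for all $t$;*
3. $H^2(b_i,b_i^u)\le6400\,h_i$ *whenever $|u|\le16|\mu_i|$.*

*Proof.* We drop the index $i$. Let $L$ be given by Khinchine's theorem. Since $L\ge|X|$, we have $\Pr[L\ge R]\ge1/2$. Let $D$ have the law of $L^2$ conditioned on $L\ge R$. It stochastically dominates $X^2$, which proves the second claim.

Put $g=\mathbf E[\phi_D]$. Then $g(x)\le2\,\mathbf E[L^{-1}\mathbf 1_{|x|\le L}]=4f(x)$. So $b=(8f-g)/7$ is a density, and the first claim holds.

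On the convex cone $0\le y\le2x$, the partial derivatives of $\Psi(x,y)=\sqrt{8x^2-y^2}$ are at most $4$ and $1$ in absolute value. Since $\sqrt{7b}=\Psi(\sqrt f,\sqrt g)$, it follows that

$$\sqrt7\,H(b,b^u)\le4H(f,f^u)+H(g,g^u).$$

Suppose that $|u|\le|\mu|$. Lemma 2.1 gives $H^2(f,f^u)\le h$ and $h\ge\frac18\min(1,\mu^2/4R^2)$. By (3) and convexity, $H^2(g,g^u)\le\min(1,2\mu^2/R^2)\le64h$. Hence $H(b,b^u)\le12\sqrt{h/7}\le5\sqrt h$. Sixteen steps of the triangle inequality give the third claim. ■

**Moving the shift to a random subset.** The densities $b_i$ may be rough, so a small shift of one of them can cost nearly as much as the full shift. We therefore need most of them not to move at all.

**Lemma 3.2** *Let $B$ be an $m\times d$ matrix, and let $G$ contain each index independently with probability $1/8$. One can choose $\boldsymbol\lambda=\boldsymbol\lambda(G)\in[0,16]^d$ with $B\boldsymbol\lambda=B\mathbf 1$ so that*
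$$\mathbf E\sum_{i\notin G,\ \lambda_i\ne0}h_i\le2T_m .$$

*Proof.* Let $K=\{\boldsymbol\lambda\in[0,16]^d:B\boldsymbol\lambda=B\mathbf 1\}$, and let $Z$ be the minimum of $\sum_{i\notin G}h_i\lambda_i$ over $K$. The minimum is attained at a vertex, and a vertex has at most $m$ coordinates strictly between $0$ and $16$. For this vertex, the sum in the lemma is at most $T_m+Z/16$. It remains to show that $\mathbf E Z\le16T_m$.

Define independent costs as follows. If $i\notin G$, let $c_i=h_i$. If $i\in G$, toss a fair coin to decide whether $c_i$ is $0$ or is uniform on $[0,h_i]$. Fix $\eta>0$, and let $\boldsymbol\lambda$ minimize

$$\sum_ic_i\lambda_i-\eta\sum_i\ln\big(\lambda_i(16-\lambda_i)\big)$$

over $K\cap(0,16)^d$, a set that contains $\mathbf 1$. The Hessian $M$ of this function is diagonal and positive definite, so the minimizer is unique and depends smoothly on $\mathbf c$. The gradient at the minimizer,

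$$v_i=c_i-\frac{\eta}{\lambda_i}+\frac{\eta}{16-\lambda_i},$$

lies in the row space of $B$. Thus $\sum v_i\lambda_i=\sum v_i$. We also have $(v_i-c_i)\lambda_i\ge-\eta$ and $(v_i-c_i)(16-\lambda_i)\le\eta$. Together these give $(v_i-c_i)\lambda_i\ge16(v_i-c_i)_+-\eta$. Summing over $i$,

$$Z\le\sum_ic_i\lambda_i\le\sum_i\big[v_i-16(v_i-c_i)_+\big]+d\eta. \tag{4}$$

Next we examine how $\mathbf v$ changes with $\mathbf c$. Derivatives satisfy $\dot{\mathbf v}=\dot{\mathbf c}+M\dot{\boldsymbol\lambda}$, where $\dot{\mathbf v}$ is in the row space of $B$ and $\dot{\boldsymbol\lambda}$ is in its kernel. Hence $M^{-1/2}\dot{\mathbf v}=QM^{-1/2}\dot{\mathbf c}$, where $Q$ is the orthogonal projection onto the row space of $BM^{-1/2}$. In particular, $\partial v_i/\partial c_i=Q_{ii}\in[0,1]$ and $\sum_iQ_{ii}\le m$.

Condition on all costs except $c_i$, and regard $v_i$ as a function of $c_i$. This function is non-decreasing, so $\mathbf E v_i\le v_i(h_i)$. Since $c_i=0$ with probability at least $1/16$, we have $16\,\mathbf E(v_i-c_i)_+\ge v_i(0)$. The $i$th bracket in (4) therefore has conditional expectation at most

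$$v_i(h_i)-v_i(0)=\int_0^{h_i}Q_{ii}\,dc_i\le16\,h_i\,\mathbf E Q_{ii}.$$

The last step holds because $c_i$ is uniform with probability $1/16$. Taking full expectations and using (1), we obtain $\mathbf EZ\le16T_m+d\eta$. Now let $\eta\to0$. ■

**Moving the shift to the wide coordinates.** Fix a matrix $A$ of rank at most $m$, with columns $\mathbf a_i$. For $D=\operatorname{diag}(D_1,\dots,D_d)$ with positive entries, define the *energy*

$$F=\min\Big\{\sum_iu_i^2/D_i\;:\;A\mathbf u=A\boldsymbol\mu\Big\}.$$

We may delete dependent rows of $A$, so that $\Sigma=ADA^{\mathsf T}$ is invertible. (If $A=0$ then $F=0$.) Let $\mathbf v=A^{\mathsf T}\Sigma^{-1}A\boldsymbol\mu$, and let $P$ be the orthogonal projection onto the row space of $AD^{1/2}$. The minimizer is $\mathbf u=D\mathbf v$, and

$$F=\|PD^{-1/2}\boldsymbol\mu\|_2^2=\sum_i\mu_iv_i=\sum_iD_iv_i^2. \tag{5}$$

We need the dependence of these quantities on a single $D_i$, when the remaining entries $D_{-i}$ are fixed. Suppose that $\mathbf a_i\ne0$, and let $\Sigma_1$ be the value of $\Sigma$ at $D_i=1$. The number $q=\mathbf a_i^{\mathsf T}\Sigma_1^{-1}\mathbf a_i$ lies in $(0,1]$, because it is the corresponding value of $P_{ii}$. Put $s_i=1/q-1$. The rank-one update formulas give

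$$\Sigma^{-1}\mathbf a_i=\frac{\Sigma_1^{-1}\mathbf a_i}{q(D_i+s_i)},\qquad\det\Sigma=q(D_i+s_i)\det\Sigma_1. \tag{6}$$

Consequently $P_{ii}=D_i/(D_i+s_i)$ and $v_i=z_i/(D_i+s_i)$, where neither $s_i$ nor $z_i$ depends on $D_i$. If $\mathbf a_i=0$, we put $s_i=\infty$. Since $P$ has rank at most $m$,

$$\sum_i\frac{D_i}{D_i+s_i}\le m. \tag{7}$$

The next lemma does not assume independence. This is what will allow us to treat adaptive measurements.

**Lemma 3.3** *Let $D_1,\dots,D_d$ be positive random variables with $\mathbf E[1/D_i]<\infty$, and let $\mathbf E_i$ denote expectation given $D_{-i}$. Put*
$$\alpha_i=\mathbf E_i\frac1{D_i+s_i},\qquad\beta_i=\mathbf E_i\frac{D_i}{(D_i+s_i)^2},\qquad J_i=\frac{\alpha_i^2}{\beta_i},$$
*with $J_i=0$ if $s_i=\infty$. Then $\mathbf EF\le\sum_i\mu_i^2\,\mathbf EJ_i$, and $J_i\le\mathbf E_i[1/D_i]$.*

*Proof.* By (5), $F=\sum_i(2\mu_iv_i-D_iv_i^2)$. Every term is integrable, since $D_iv_i^2\le F\le\sum_j\mu_j^2/D_j$ and $|v_i|\le\sqrt{F/D_i}$. The terms with $s_i=\infty$ vanish. For the others,

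$$\mathbf E_i[2\mu_iv_i-D_iv_i^2]=2\mu_i\alpha_iz_i-\beta_iz_i^2\le\mu_i^2\alpha_i^2/\beta_i.$$

The bound on $J_i$ is the Cauchy–Schwarz inequality. ■

**Lemma 3.4** *If the $D_i$ are independent and distributed as in Lemma 3.1, then $\mathbf EF\le78\,W_m$.*

*Proof.* For each $i$ with $s_i<\infty$, let $\ell_i=\mathbf E_i[D_i/(D_i+s_i)]$, and define a random level by $t_i^2=1/(J_i\ell_i)$. Since $J_i\le R_i^{-2}$ and $\ell_i\le1$, we have $t_i\ge R_i$. Using $s_i\alpha_i\le1$,

$$V_i(t_i)\le\mathbf E_i[D_i\mathbf 1_{D_i\le s_i}]+t_i^2\,\mathbf E_i[\mathbf 1_{D_i>s_i}]\le4s_i^2\beta_i+2t_i^2\ell_i\le\frac6{J_i}.$$

Thus $J_i\le6/V_i(t_i)$ and $\rho_i(t_i)\le6\ell_i$. By (7), $\mathbf E\sum\ell_i\le m$. Lemmas 3.3 and 2.3 now give $\mathbf EF\le6(1+12)W_m$. ■

We can now prove the main theorem.

**Theorem 3.5** *For every $\mathbf X$ with independent symmetric unimodal coordinates, every $\boldsymbol\mu$ and every $m$,*
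$$2^{-18}\min(1,T_m+W_m)\;\le\;\mathcal H_m\;\le\;2^{16}\min(1,T_m+W_m).$$
*The left inequality is achieved by a bucket map.*

*Proof.* The left inequality is Lemma 2.2. For the right one, fix $A$ and generate $\mathbf X$ in two stages. First draw $G$ as in Lemma 3.2 and $D_1,\dots,D_d$ as in Lemma 3.1, all independently. Then draw $X_i$ from $\phi_{D_i}$ if $i\in G$, and from $b_i$ otherwise.

Apply Lemma 3.2 to $B=A\operatorname{diag}(\boldsymbol\mu)$, and put $\nu_i=\lambda_i\mu_i$. Then $\boldsymbol\nu$ depends only on $G$, and it satisfies $A\boldsymbol\nu=A\boldsymbol\mu$ and $|\nu_i|\le16|\mu_i|$. Let $F_G$ be the energy of the shift $(\nu_i)_{i\in G}$ with respect to the columns of $A$ in $G$. Define $\mathbf u$ to be the corresponding minimizer on $G$, and to equal $\boldsymbol\nu$ outside $G$. Then $A(\mathbf X+\boldsymbol\mu)=A(\mathbf X+\mathbf u)$.

Given $G$ and $D$, the coordinates of $\mathbf X$ are independent. By (3) and Lemma 3.1, the squared Hellinger distance between the conditional laws of $A\mathbf X$ and $A(\mathbf X+\mathbf u)$ is at most

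$$2F_G+6400\sum_{i\notin G,\ \lambda_i\ne0}h_i .$$

By convexity, the expectation of this quantity bounds the unconditional squared distance. Lemma 3.4, applied to the coordinates in $G$, gives $\mathbf E[F_G\mid G]\le78\cdot16^2\,W_m$. Together with Lemma 3.2, this bounds the expectation by $39936\,W_m+12800\,T_m$. Finally, $\mathcal H_m\le1$. ■

### 3.2. Adaptive measurements

An *$m$-query strategy* examines a point $\mathbf x$ through $m$ linear functionals, each chosen as a measurable function of the previous answers and possibly of a random seed. The answers are exact real numbers. The *transcript* consists of the seed and the answers. Decision trees of depth $m$ with linear tests are a special case.

In this part we assume that the coordinates are *Gaussian scale mixtures*:

$$X_i=\sqrt{D_i}\,Z_i,\qquad R_i^2\,\mathbf E[1/D_i]\le\kappa<\infty, \tag{8}$$

where the $Z_i$ are standard Gaussians and all the variables are independent. The Cauchy distribution satisfies (8) with $\kappa=1$. Every Student or symmetric stable distribution satisfies it for some $\kappa$.

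The new difficulty is that the query matrix now depends on $D$. We will apply Lemma 3.3 to the posterior law of $D$ given the transcript, and then compare the posterior with the prior.

We fix the seed. We may also assume that the queries are linearly independent, since a redundant query can be replaced by a new one. Let $A_j$ be the matrix of the first $j$ queries, which is determined by the first $j-1$ answers. By induction on $j$, the law of $\mathbf X$ given $D$ and the first $j$ answers $\mathbf y$ is the Gaussian $N(0,D)$ conditioned on $A_j\mathbf x=\mathbf y$, just as if $A_j$ had been fixed in advance. So, given $D$, these answers have density

$$(2\pi)^{-j/2}(\det\Sigma)^{-1/2}\exp\big(-\tfrac12\mathbf y^{\mathsf T}\Sigma^{-1}\mathbf y\big),\qquad\Sigma=A_jDA_j^{\mathsf T}.$$

Let $s_i^{(j)}$ be the value of $s_i$ for the matrix $A_j$, with $s_i^{(0)}=\infty$, and write $s_i=s_i^{(m)}$. Adding a row can only increase $P_{ii}$, so $s_i^{(j)}$ is non-increasing in $j$. Regard the density above as a function of $D_i=\delta$. It is constant if $s_i^{(j)}=\infty$. Otherwise, by (6) and the fact that $\Sigma$ increases with $\delta$, it has the form

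$$\big(\delta+s_i^{(j)}\big)^{-1/2}\,\omega(\delta),\qquad\text{with $\omega$ positive and non-decreasing.} \tag{9}$$

**Comparing posterior and prior.** Let $D_i'$ be a copy of $D_i$ that is independent of everything else. For $s\in[0,\infty]$, define $\Pi_i(s)=\mathbf E\min(1,D_i'/s)$. This function is continuous and non-increasing, and it goes from $1$ to $0$. All probabilities below refer to the strategy run on $\mathbf X$.

**Lemma 3.6** *If $\delta'\le\delta\le r$, then*
$$\Pr[s_i\le r\mid D_i=\delta']\le\sqrt2\,\Pr[s_i\le r\mid D_i=\delta]. \tag{10}$$
*Moreover, $\sum_i\mathbf E\,\Pi_i(s_i)\le5m$.*

*Proof.* Fix $D_{-i}$. The event $s_i\le r$ is the disjoint union, over $0\le j<m$, of the events $s_i^{(j)}>r\ge s_i^{(j+1)}$. The $j$th event is determined by the first $j$ answers. On this event $s_i^{(j)}>\delta$, so by (9) the density of these answers under $\delta'$ is at most $\sqrt2$ times their density under $\delta$. Integrating, summing over $j$ and averaging over $D_{-i}$ proves (10).

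Let $\xi$ be an independent uniform variable on $(0,1)$. Then $\mathbf E\,\Pi_i(s_i)=\Pr[s_i\le D_i'/\xi]$. The part of this event on which $D_i'\le D_i$ has probability at most $\Pr[s_i\le D_i/\xi]$. On the part where $D_i<D_i'$, condition on $(D_i,D_i',\xi)$ and apply (10) with $\delta'=D_i$, $\delta=D_i'$ and $r=D_i'/\xi$. Since $D_i'$ has the law of $D_i$, this part has probability at most $\sqrt2\Pr[s_i\le D_i/\xi]$. Finally,

$$\Pr[s_i\le D_i/\xi]=\mathbf E\min(1,D_i/s_i)\le2\,\mathbf E\frac{D_i}{D_i+s_i}.$$

The second claim follows from (7), since $2(1+\sqrt2)<5$. ■

Given the transcript, the matrix $A_m$ is fixed. From now on, $\alpha_i$, $\beta_i$ and $J_i$ are the quantities of Lemma 3.3 for this matrix and the posterior law of $D$. Thus $\mathbf E_i$ conditions on both the transcript and $D_{-i}$. We call coordinate $i$ *exposed* if $\Pi_i(s_i)\ge1/4$.

**Lemma 3.7** *If $s_i<\infty$ and $i$ is not exposed, then there is a level $t_i\ge R_i$ with $J_i\le28/V_i(t_i)$ and $\rho_i(t_i)\le2\Pi_i(s_i)$.*

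*Proof.* Fix the transcript and $D_{-i}$, and drop the index. We have $\Pr[D'>s]\le\Pi(s)<1/4$, so $U=\mathbf E[D'\mid D'\le s]$ is defined, and $U\le s$.

The posterior of $D$ is the prior reweighted by (9). On $[0,s]$, the first factor in (9) varies by a ratio of at most $\sqrt2$, and reweighting by the non-decreasing factor $\omega$ cannot lower the mean. So the posterior mean of $D$, given $D\le s$, is at least $U/\sqrt2$.

Let $p$ be the posterior probability that $D\le s$. Then $\beta\ge pU/(4\sqrt2s^2)$. Applying Cauchy–Schwarz on the event $D>s$ gives $\alpha\le p/s+\sqrt{\beta/s}$. Therefore

$$J\le\frac{2p^2}{s^2\beta}+\frac2s\le\frac{8\sqrt2+2}{U}\le\frac{14}U.$$

Put $t^2=U/\Pi(s)$. By Jensen's inequality over the Gaussian factor,

$$V(t)\le\mathbf E\min(D',t^2)\le U+t^2\,\Pi(s)=2U.$$

Hence $J\le28/V(t)$ and $\rho(t)\le2\Pi(s)<1/2$. The last inequality forces $t>R$. ■

**Lemma 3.8** *For each $i$, we have $\mathbf E[J_i\mathbf 1_{i\text{ exposed}}]\le8\,\mathbf E[1/D_i]\cdot\Pr[i\text{ exposed}]$.*

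*Proof.* Drop the index, and let $r$ be the largest number with $\Pi(r)=1/4$. The coordinate is exposed exactly when $s\le r$. This event is determined by the transcript and $D_{-i}$, so by Lemma 3.3 the left side is at most $\mathbf E[D^{-1}\mathbf 1_{s\le r}]$.

Let $\delta_0$ be a median of $D$. On the event $D>\delta_0$ we have $1/D\le1/\delta_0\le2\,\mathbf E[1/D]$. This event therefore contributes at most $2\,\mathbf E[1/D]\Pr[s\le r]$.

Since $\Pr[D>r]\le1/4$, we have $\Pr[\delta_0\le D\le r]\ge1/4$. Averaging (10) over $\delta$ in this range shows that $\Pr[s\le r\mid D=\delta']\le4\sqrt2\Pr[s\le r]$ for every $\delta'\le\delta_0$. So the event $D\le\delta_0$ contributes at most $4\sqrt2\,\mathbf E[1/D]\Pr[s\le r]$. The lemma follows, since $2+4\sqrt2<8$. ■

**Theorem 3.9** *Assume (8). For any $m$-query strategy, let $\mathcal P_0$ and $\mathcal P_{\boldsymbol\mu}$ be the laws of the transcript on $\mathbf X$ and on $\mathbf X+\boldsymbol\mu$. Their Kullback–Leibler divergence satisfies*
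$$\mathrm{KL}(\mathcal P_0\,\|\,\mathcal P_{\boldsymbol\mu})\le(300+80\kappa)\,W_m .$$

*Proof.* It suffices to treat a fixed seed. Revealing $D$ together with the transcript can only increase the divergence. Given $D$, orthonormalize the rows of $A_mD^{1/2}$ in order, obtaining $\mathbf e_1,\dots,\mathbf e_m$. Given the earlier answers, the $j$th answer is equivalent to $\langle\mathbf e_j,D^{-1/2}\mathbf x\rangle$. This is a Gaussian of variance $1$, whose mean is $0$ in one case and $\langle\mathbf e_j,D^{-1/2}\boldsymbol\mu\rangle$ in the other. By the chain rule and (5), the divergence is at most $\frac12\mathbf EF$, where $F$ is the energy for $A_m$.

Lemma 3.3, applied conditionally on the transcript, gives $\mathbf EF\le\sum_i\mu_i^2\,\mathbf EJ_i$. By Lemmas 3.7, 2.3 and 3.6, the coordinates that are not exposed contribute at most $28(1+20)W_m=588\,W_m$.

By Lemma 3.6 and Markov's inequality, $\sum_i\Pr[i\text{ exposed}]\le20m$. By Lemma 3.8, (1) and (2), the exposed coordinates contribute at most $160\kappa\operatorname{top}_m(\mu_i^2/R_i^2)\le160\kappa W_m$. ■

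Since $H^2\le\mathrm{KL}$, it follows that under (8) an adaptive strategy improves on the squared Hellinger distance of the best bucket map by a factor of at most $O(1+\kappa)$.

**Adaptive vs. fixed measurements: an example.** Theorem 3.9 does not extend to all of $\mathcal F_0$. The obstruction is a density whose information lies at the edge of its support.

**Lemma 3.10** *For every $\varepsilon\in(0,1/2)$ there are a distribution in $\mathcal F_0$, a shift $\boldsymbol\mu$ and a number $m$ such that an $m$-query strategy classifies with error at most $\varepsilon$, while $\mathcal H_m\le\varepsilon$.*

*Proof.* Let $n=2^j$ with $j\ge1$, and let $L=8n$. Each coordinate is uniform on $[-L,L]$ with probability $1/n$, and is drawn from $\phi_1$ otherwise. Let $\boldsymbol\mu=\theta\mathbf 1$ with $0<\theta\le1$. Put $N=\lceil(2eL/\theta)\ln(1/\varepsilon)\rceil$, $d=nN$ and $m=2jN$.

The strategy divides the coordinates into $N$ blocks of size $n$. In each block it measures the sums of the two halves and recurses into the half with the larger sum, reaching a single coordinate after $2j$ queries. It reports the shifted component if one of the coordinates reached exceeds $L$. It never errs on $\mathbf X$.

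Now consider $\mathbf X+\boldsymbol\mu$. With probability at least $\theta/(2eL)$, a given block has exactly one uniform coordinate and this coordinate exceeds $L$. The other coordinates of the block are then at most $2$ in absolute value, so the search finds it. The error is thus at most $(1-\theta/(2eL))^N\le\varepsilon$.

On the other hand, convexity and (3) give $h_i\le2\theta^2+\theta/(2Ln)$. Let $\theta\to0$ with $j$ fixed. Then $\limsup T_m\le2ej\,2^{-j}\ln(1/\varepsilon)$, and $W_m\le2d\theta^2/R_1^2\to0$. Choose $j$ large and then $\theta$ small, and apply Theorem 3.5. ■

## 4. Minimal separation after projection

In this section all coordinates have the same symmetric unimodal density $f$, with median radius $R$. We drop the index from $V$ and $\rho$, and in the proofs we scale so that $R=1$. Implied constants may depend on the shape of $f$, and on nothing else.

We say that $f$ has *tail index* $\gamma>0$ if $\Pr[|X_1|>t]=\Theta((t/R)^{-\gamma})$ for $t\ge R$. Cauchy noise has tail index $1$. For $r\ge1$ define

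$$\Gamma_\gamma(r)=\begin{cases}r&\gamma\le1,\\ r^{2/\gamma-1}&1<\gamma<2,\\ \ln(er)&\gamma=2,\\ 1&\gamma>2.\end{cases}$$

**Lemma 4.1** *If $f$ has tail index $\gamma$, then for every $\boldsymbol\mu$,*
$$\Omega\Big(\frac{\|\boldsymbol\mu\|_2^2}{R^2\,\Gamma_\gamma(d/m)}\Big)\le W_m\le O\Big(\frac{d\,\|\boldsymbol\mu\|_\infty^2}{R^2\,\Gamma_\gamma(d/m)}\Big).$$

*Proof.* Put $r=d/m$ and $\theta=\|\boldsymbol\mu\|_\infty$. We have $V(t)=\int_0^t2x\Pr[|X_1|>x]\,dx$. For $t\ge1$, this is of order $t^{2-\gamma}$, $\ln(et)$ or $1$, according as $\gamma<2$, $\gamma=2$ or $\gamma>2$.

When $\gamma\le1$, the lower bound follows from (2). Otherwise, use all $d$ coordinates at a common level $t$ with $\rho(t)\le1/r$. For a large constant $C$, we can take $t=Cr^{1/\gamma}$ if $\gamma<2$, and $t=Cr$ if $\gamma\ge2$. In each case $V(t)=O(\Gamma_\gamma(r))$.

For the upper bound, suppose first that $\gamma<2$. Then $1/V(t)=\Theta(\rho(t)^{2/\gamma-1})$ for $t\ge1$. Subject to $\rho(t_i)\le1$ and $\sum\rho(t_i)\le m$, the sum $\sum\rho(t_i)^{2/\gamma-1}$ is at most $m$ if $\gamma\le1$. If $1<\gamma<2$, it is at most $d\,r^{1-2/\gamma}$, by concavity.

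For the remaining cases, fix any $t\ge1$. At most $m/\rho(t)$ coordinates can have $t_i\le t$, and each of them has $V(t_i)\ge1/2$. So, for any $f$,

$$W_m\le d\theta^2\Big(\frac2{r\rho(t)}+\frac1{V(t)}\Big). \tag{11}$$

Take $t=r^{1/4}$. Then $\rho(t)\ge1/(2\sqrt r)$, and (11) gives the bound for $\gamma\ge2$. ■

Call $\boldsymbol\mu$ *flat* if all of its coordinates have the same absolute value. Flat shifts have the largest possible slope ratio, so they are the most favorable ones for the separation condition of [5]. For projections they turn out to be the worst.

**Theorem 4.2** *Suppose that $f$ has tail index $\gamma$ and finite Fisher information. Then*
$$\inf_{\|\boldsymbol\mu\|_2=\Delta}\mathcal H_m=\Theta\Big(\min\Big(1,\frac{\Delta^2}{R^2\,\Gamma_\gamma(d/m)}\Big)\Big),$$
*and every flat shift of length $\Delta$ attains this order.*

*Proof.* Let $I=4\int((\sqrt f)')^2$ be the Fisher information. Then $h_i\le I\mu_i^2/8$, so a flat shift has

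$$T_m\le\frac{I\Delta^2m}{8d}. \tag{12}$$

Since $\Gamma_\gamma(r)\le r$, the claim follows from Theorem 3.5 and Lemma 4.1. ■

Without any regularity of the tail, we still find that the variance decides whether projection is possible.

**Theorem 4.3** *Suppose that $f$ has finite Fisher information.*

- *If $f$ has finite variance $\sigma^2$, then for every shift of length $\Delta$, a projection to one dimension allows error at most $4\sigma^2/\Delta^2$.*
- *If $f$ has infinite variance, then for flat shifts of any fixed length $\Delta$ and any $m=o(d)$, the smallest error achievable after a linear map to $m$ dimensions tends to $1/2$ as $d\to\infty$.*

*Proof.* For the first claim, project onto $\boldsymbol\mu$ and apply Chebyshev's inequality. For the second, (12) gives $T_m\to0$, and (11) gives $\limsup W_m\le\Delta^2/V(t)$ for every fixed $t\ge1$. Since $V$ is unbounded, $W_m\to0$. By Theorem 3.5, $\mathcal H_m\to0$. ■

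Finally we consider $k\ge2$ components. Take as centers any $k$ points of $\{0,\Delta/\sqrt d\}^d$ such that every two differ in at least $d/4$ coordinates. A random choice shows that such points exist for all $k\le e^{cd}$, where $c>0$ is an absolute constant. The distances between centers lie in $[\Delta/2,\Delta]$, and all slope ratios are at least $\sqrt d/2$. The components are the translates of $\mathbf X$ to these centers, with equal weights.

**Theorem 4.4** *Suppose that $f$ satisfies (8) and has tail index $\gamma$, and let $\varepsilon\le1/10$. If an $m$-query strategy classifies points of this mixture with error at most $\varepsilon$, then*
$$\Delta=\Omega\Big(R\sqrt{\Gamma_\gamma(d/m)\,\log(k/\varepsilon)}\Big).$$
*Conversely, there is an absolute constant $C$ such that keeping $m$ fixed coordinates allows error $\varepsilon$ whenever $m\ge C\log(k/\varepsilon)$ and $\Delta\ge CR\sqrt{(d/m)\log(k/\varepsilon)}$. For such $m$, the lower bound is therefore tight when $\gamma\le1$.*

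*Proof.* Let $\Pr_j$ denote probability under component $j$, and let $\hat\jmath$ be the output. The average of $\Pr_j[\hat\jmath\ne j]+(k-1)\Pr_l[\hat\jmath=j]$ over ordered pairs $j\ne l$ is at most $2\varepsilon$. So some pair satisfies $\Pr_j[\hat\jmath=j]\ge4/5$ and $\Pr_l[\hat\jmath=j]\le4\varepsilon/k$. The divergence of the transcript law for $j$ from that for $l$ is then at least

$$\tfrac45\ln\frac k{4\varepsilon}-\ln2\ge\tfrac16\ln\frac k\varepsilon,$$

where we used $k/\varepsilon\ge20$. Translate center $j$ to the origin. By Theorem 3.9 and Lemma 4.1, the same divergence is $O(\Delta^2/\Gamma_\gamma(d/m))$. This proves the lower bound.

For the converse, choose $m$ distinct coordinates at random. By Hoeffding's inequality for sampling without replacement [10], a given pair of centers differs in fewer than $m/8$ of them with probability at most $e^{-m/32}$. So for some choice, every pair differs in at least $m/8$ of them. By Lemma 2.1, each such coordinate has squared Hellinger distance at least $h=\frac18\min(1,\Delta^2/4d)$. The maximum likelihood rule prefers a given wrong component with probability at most $1-H^2\le e^{-mh/8}$. Its error is thus at most $ke^{-mh/8}\le\varepsilon$. ■

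## 5. Conclusions and Open Problems

For two translates of a distribution in $\mathcal F_0$, arbitrary linear maps retain at most a constant factor more Hellinger distance than weighted sums of disjoint groups of coordinates. For Cauchy noise with a flat shift, even adaptive measurements chosen with knowledge of the centers are within a constant factor of simply reading $m$ coordinates.

We have made no attempt to optimize the constants, and an exact statement may hold for Cauchy noise. Does keeping the $m$ coordinates with the largest $|\mu_i|$ maximize the Fisher information in the direction $\boldsymbol\mu$, among all linear maps of rank $m$?

Theorem 3.5 determines when the components become distinguishable, but it does not describe how fast the error decays beyond that point. It would be interesting to know whether bucket maps also achieve the best error exponent, up to a universal factor.

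Finally, for $k$ components we have matched the lower bound of Theorem 4.4 only when $\gamma\le1$. For $1<\gamma\le2$, different pairs of centers call for different bucket weights, and the correct dependence on $k$ remains open.
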